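# Epsilon Subdifferential Method and Skewness

Claude

*Autonomous unpublished manuscript*

We bound the path length of the epsilon subdifferential method of Konstantinov and Zlateva, run with small inner tolerance on a convex function with a minimizer, by a power law whose exponent is determined by the skewness of the Banach space. An explicit Lipschitz function shows that the exponent is exact in $L_p(0,1)$ for $1<p<\infty$, $p\ne2$. The same function gives the exact worst-case rate of the proximal point method with constant parameter in these spaces. We also show that, from a point of subdifferentiability and with small inner tolerance, the epsilon subdifferential method stops after $O(\varepsilon^{-1/2})$ steps without any growth condition.

*Keywords:* Convex function, epsilon subdifferential method, skewness, proximal point method, lower bound.

*2020 Mathematics Subject Classification:* 52A41, 90C25, 46B20, 49J53.

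## 1. Introduction

Descent methods based on the $\varepsilon$-subdifferential go back to Bertsekas and Mitter [1]. In [8] Konstantinov and Zlateva, following an idea of M. Ivanov, introduced a new Epsilon Subdifferential Method (ESM) and derived the Moreau-Rockafellar theorem from two estimates for it. In this paper we study how far these estimates can be improved. We first recall the method.

Let $X$ be a Banach space. Call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex, lower semicontinuous and $f(0)=0=\min f$. Fix $0\le\delta<\varepsilon$ and a point $x_0$ with $\varepsilon<f(x_0)<\infty$. For $i=0,1,\dots$

- the method stops if $f(x_i)\le\varepsilon$, that is, if $0\in\partial_\varepsilon f(x_i)$;
- otherwise it determines the number $K_i>0$ for which
$$\inf_{y\in X}\{f(y)+K_i\|y-x_i\|\}=f(x_i)-\varepsilon, \tag{1}$$
and moves to a point $x_{i+1}$ with
$$f(x_{i+1})+K_i\|x_{i+1}-x_i\|\le f(x_i)-\varepsilon+\delta. \tag{2}$$

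Every step lowers $f$ by at least $\varepsilon-\delta$, so the method stops at some $x_n$. We call $x_0,\dots,x_n$ a *run*, and an *exact run* if (2) holds with $\delta=0$. Exact runs exist when $X$ is reflexive, and they are runs for every $\delta$. Put
$$H:=f(x_0),\qquad R:=\|x_0\|.$$

Suppose that $f\ge c\|\cdot\|$ for some $c>0$, that $q_0\in\partial f(x_0)$ and that $\delta$ is small. In our notation, the estimates of [8, Lemma 3.3] are
$$\sum_{i=0}^{n-1}\|x_{i+1}-x_i\|\le\frac{4H}{c},\qquad n\le1+\sqrt{\frac{8H(\|q_0\|+1)}{c\,\varepsilon}}. \tag{3}$$

We will see that $c$ can be removed from the second estimate. It cannot in general be removed from the first one, where its power is governed by the *skewness* of Fitzpatrick and Reznick [4],
$$s(X):=\sup_{\|x\|=\|y\|=1}\ \lim_{t\downarrow0}\frac{\|x+ty\|-\|y+tx\|}{t}\in[0,2].$$
By [4], $s(X)=0$ exactly for Hilbert spaces, and for $L_p=L_p(0,1)$, $1<p<\infty$,
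$$\gamma_p:=\frac{s(L_p)^2}{4}=\max_{t>0}\left(\frac{t-t^{p-1}}{1+t^p}\right)^2. \tag{4}$$

**Theorem 1.1.** *Let $X$ be a Banach space and let $\gamma\in(0,1]$ satisfy $\gamma\ge s(X)^2/4$. For every admissible $f$ and every run with $\delta\le\varepsilon^2/(4H)$,*
$$\sum_{i=0}^{n-2}\|x_{i+1}-x_i\|\le\frac6\gamma\,R\left(\frac H\varepsilon\right)^{\gamma}. \tag{5}$$
*If, in addition, $f\ge c\|\cdot\|$ with $c>0$, then*
$$\sum_{i=0}^{n-1}\|x_{i+1}-x_i\|\le\frac{15}\gamma\,R\left(\frac H{cR}\right)^{\gamma/(1+\gamma)}+\frac\delta c. \tag{6}$$

The last step is left out of (5) because for $\delta>0$ it can be arbitrarily long: take $f(x)=\max\{x,0\}$ on $\mathbb R$, $x_0=1$ and $\varepsilon$ close to $1$.

Our main result is that both exponents are attained in $L_p$, with no logarithmic loss.

**Theorem 1.2.** *Let $1<p<\infty$, $p\ne2$, and $\gamma=\gamma_p$. There are a Lipschitz sublinear function $f:L_p\to[0,\infty)$ vanishing only at $0$, a point $x_0$, and constants $A,c_0>0$ with the following properties.*

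(i) *For every $\varepsilon\in(0,c_0]$ the exact run for $f$ from $x_0$ is unique, and*
$$\max_{i<n}\|x_i\|\ge A\,\varepsilon^{-\gamma}.$$

(ii) *For $0<\varepsilon\le c\le c_0$, every exact run for $\max\{f,c\|\cdot\|\}$ from $x_0$ satisfies*
$$\max_{i\le n}\|x_i\|\ge A\,c^{-\gamma/(1+\gamma)}.$$

For example, $\gamma_4=1/8$. For exact runs in $L_4$ the factor $c^{-1}$ in the first estimate of (3) can thus be replaced by $c^{-1/9}$, and by nothing of smaller order. In every Banach space $c^{-1/2}$ works. No smaller power works for all spaces, since $\gamma_p\to1$ as $p\to\infty$.

These long excursions do not spoil the estimate of the number of steps.

**Theorem 1.3.** *Let $f$ be admissible on a Banach space, let $q_0\in\partial f(x_0)$ and let $\kappa\ge\|q_0\|R/H$. Every run with $\delta<\varepsilon/2$ satisfies*
$$n\le2+\big(\sqrt{\ln\kappa}+3\big)\sqrt{\frac H{\varepsilon-2\delta}}. \tag{7}$$
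*For each $\kappa>1$ there is a sequence of functions $f\ge|\cdot|$ on $\mathbb R$ and of exact runs for them, satisfying these assumptions with $H=1$, along which $\varepsilon\to0$ and $n\sqrt\varepsilon\to\sqrt{\ln\kappa}$.*

Convexity gives $\kappa\ge1$. If $f\ge c\|\cdot\|$, one may take $\kappa=\|q_0\|/c$, so (7) replaces this ratio in (3) by its logarithm.

The exponent $\gamma_p$ also governs the proximal point method
$$z_{k+1}:=\operatorname*{argmin}_{y}\Big\{f(y)+\tfrac12\|y-z_k\|^2\Big\}. \tag{8}$$

**Theorem 1.4.** *Let $1<p<\infty$, $p\ne2$, and $\gamma=\gamma_p$. For every admissible $f$ on $L_p$ and every $z_0\in\operatorname{dom}f$ we have $f(z_k)=O(k^{-1/(1+2\gamma)})$. For the function of Theorem 1.2 and a suitable $z_0$,*
$$f(z_k)\asymp k^{-1/(1+2\gamma)},\qquad\|z_k\|\asymp k^{\gamma/(1+2\gamma)}\qquad(k\to\infty).$$

So the exact rate in $L_4$ is $k^{-4/5}$, while in Hilbert space one has Güler's bound $O(1/k)$ [6].

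We now review the closest earlier work. Ohta and Sturm [10] and Ohta [9] showed that gradient flows of convex functions need not be contractive for non-Euclidean norms. Gruntkowska and Richtárik [5] and Richtárik and Qian [11] exhibited single steps of ball-constrained methods which move away from the minimizer. In [11] the rate $O(k^{-1/3})$ is proved for a linearized method in an arbitrary norm, with no bound on the level sets. That proof controls the product of the function value and a bound on the distance to a minimizer. The device goes back at least to the analysis of the pure greedy algorithm by DeVore and Temlyakov [3], and Lemma 3.1(i) below is an instance of it. It corresponds to $\gamma=1$. For the sharp exponent of the greedy algorithm, which is a different problem, see [7]. We know of no publication that relates the exponent to skewness or determines it in $L_p$, $p\neq 2$.

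Section 2 contains the notation and a geometric lemma. Theorems 1.1 and 1.3 are proved in Section 3. In Section 4 we construct a two-parameter family of points of $L_p$ which is invariant under exact steps, and prove Theorem 1.2. Theorem 1.4 is proved in Section 5.

## 2. Preliminaries and notations

All spaces are real. We write $\langle u,x\rangle$ for the value of $u\in X^*$ at $x\in X$, and $U\asymp V$ if $U/V$ stays between two positive constants. For a convex function $\varphi$, a point $w\in\operatorname{dom}\varphi$ and $\rho\ge0$,
$$\partial_\rho\varphi(w):=\{u\in X^*:\ \varphi(y)\ge\varphi(w)+\langle u,y-w\rangle-\rho\ \text{ for all }y\in X\},$$
and $\partial\varphi:=\partial_0\varphi$.

The infimum in (1) is a concave nondecreasing function of $K_i$, with limit $0$ at $0$ and limit $f(x_i)$ at $\infty$. Hence (1) has exactly one solution $K_i$.

For $y\ne0$ let
$$\tau(y,w):=\lim_{t\downarrow0}\frac{\|y+tw\|-\|y\|}{t}.$$
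This depends on $y$ only through $y/\|y\|$, and it is positively homogeneous and $1$-Lipschitz in $w$. The skewness is the supremum of $\tau(x,y)-\tau(y,x)$ over unit vectors $x,y$.

We need two classical facts. The second one is a form of the Hahn-Banach theorem.

**Theorem 2.1.** (Brøndsted-Rockafellar [2]) *Let $\varphi$ be a proper lower semicontinuous convex function on a Banach space, let $\rho,\eta>0$ and let $u\in\partial_\rho\varphi(w)$. Then there are $z$ and $v\in\partial\varphi(z)$ with $\|z-w\|\le\rho/\eta$ and $\|v-u\|\le\eta$.*

**Proposition 2.2.** *If a proper convex function on $X$ majorizes a real-valued continuous concave function, then some continuous affine function lies between them.*

Skewness enters the upper estimates only through the following lemma.

**Lemma 2.3.** *Let $x,x'\in X$ and $\sigma:=\|x-x'\|>0$. Suppose that $u\in X^*$, $\rho\ge0$ and $\xi>\sigma$ satisfy*
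$$\|u\|\le1,\qquad\langle u,x-x'\rangle\ge\sigma-\rho,\qquad\langle u,x\rangle\ge\xi.$$
*Then, with $S:=s(X)+4\sqrt{\rho/\sigma}$,*
$$\ln\frac{\|x'\|}{\|x\|}\le\frac{S^2}4\,\ln\frac\xi{\xi-\sigma}.$$

**Proof.** Put $w:=x-x'$ and $s:=s(X)$. We claim that
$$\tau(y,w)\ge\sigma\big(\langle u,y\rangle-S\big)\qquad\text{whenever }\|y\|=1. \tag{9}$$
If $z\ne0$ and $v\in\partial\|\cdot\|(z)$, then $\langle v,y\rangle\le\tau(z,y)\le\tau(y,z/\|z\|)+s$. Hence
$$\tau(y,z)\ge\|z\|\big(\langle v,y\rangle-s\big), \tag{10}$$
which is also true for $z=0$.

Our assumptions give $u\in\partial_\rho\|\cdot\|(w)$. For $\rho=0$, (9) is therefore a case of (10). For $\rho>0$, take $z,v$ from Theorem 2.1 with $\eta=2\sqrt{\rho/\sigma}$. Since $|\langle v,y\rangle-s|\le3$, (10) yields
$$\tau(y,w)\ge\sigma\big(\langle v,y\rangle-s\big)-4\|z-w\|\ge\sigma\big(\langle u,y\rangle-s\big)-\sigma\eta-\frac{4\rho}\eta,$$
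which is (9).

For $t\in[0,1]$ let $y_t:=x'+tw$ and $\xi_t:=\xi-(1-t)\sigma$. Then $\langle u,y_t\rangle\ge\xi_t>0$, so $y_t\ne0$ and $t\mapsto\ln\|y_t\|$ is Lipschitz. By (9) and completion of the square, its right derivative satisfies
$$\frac{\tau(y_t,w)}{\|y_t\|}\ge\sigma\left(\frac{\xi_t}{\|y_t\|^2}-\frac S{\|y_t\|}\right)\ge-\frac{\sigma S^2}{4\xi_t}.$$
Integration over $[0,1]$ completes the proof. □

## 3. Upper estimates for ESM

In this section $f$ is admissible and $x_0,\dots,x_n$ is a run. Put
$$g_i:=f(x_i)-\varepsilon,\qquad\Delta_i:=g_i-g_{i+1},\qquad\sigma_i:=\|x_{i+1}-x_i\|.$$
Then $H>g_0>\dots>g_{n-1}>0$. For $i\le n-1$, (1) and (2) give
$$f(y)\ge g_i-K_i\|y-x_i\|\quad\text{for all }y\in X, \tag{11}$$
$$K_i\sigma_i+\varepsilon-\delta\le\Delta_i. \tag{12}$$
Taking $y=0$ in (11) and then using (12), we get
$$K_i\ge\frac{g_i}{\|x_i\|},\qquad\sigma_i\le\|x_i\|\frac{\Delta_i}{g_i}. \tag{13}$$

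**Lemma 3.1.** *The following sequences are nonincreasing for $0\le i\le n-1$:*

(i) $\|x_i\|\,g_i$;

(ii) $\|x_i\|\,g_i^{\gamma_\delta}$, *where* $\gamma_\delta:=\dfrac{s(X)^2}4+\dfrac{4\delta}{\varepsilon-\delta}$.

**Proof.** Let $i\le n-2$. By (13),
$$\|x_{i+1}\|\le\|x_i\|\Big(1+\frac{\Delta_i}{g_i}\Big)\le\|x_i\|\frac{g_i}{g_{i+1}},$$
which is (i).

By (11) and Proposition 2.2 there is $u\in X^*$ with $\|u\|\le1$ and
$$f(y)\ge g_i+K_i\langle u,y-x_i\rangle\quad\text{for all }y\in X.$$
The choice $y=0$ gives $\langle u,x_i\rangle\ge g_i/K_i$. The choice $y=x_{i+1}$, together with (2), gives $\langle u,x_i-x_{i+1}\rangle\ge\sigma_i-\delta/K_i$. The number $k:=K_i\sigma_i$ satisfies $0<k<\Delta_i<g_i$, so Lemma 2.3 applies with $\xi=g_i/K_i$ and $\rho=\delta/K_i$. With $s:=s(X)$ we obtain
$$\ln\frac{\|x_{i+1}\|}{\|x_i\|}\le\frac{(s\sqrt k+4\sqrt\delta)^2}{4k}\ln\frac{g_i}{g_i-k}\le\frac{(s\sqrt k+4\sqrt\delta)^2}{4\Delta_i}\ln\frac{g_i}{g_{i+1}}.$$
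The second inequality holds because $k\mapsto\ln\frac{g_i}{g_i-k}$ is convex and vanishes at $0$. Finally, by the Cauchy-Schwarz inequality and (12),
$$(s\sqrt k+4\sqrt\delta)^2\le\Big(s^2+\frac{16\delta}{\varepsilon-\delta}\Big)(k+\varepsilon-\delta)\le4\gamma_\delta\Delta_i.$$
This proves (ii). □

**Proof of Theorem 1.1.** Since $\varepsilon<H$, we have $\delta\le\varepsilon/4$ and $\gamma_\delta\le\gamma+4\varepsilon/(3H)$. Let $i\le n-2$. Then $g_i>\Delta_i\ge3\varepsilon/4$. As $t^{1/t}\le e^{1/e}$ for $t>0$,
$$\Big(\frac H{g_i}\Big)^{4\varepsilon/(3H)}\le\Big(\frac{4H}{3\varepsilon}\Big)^{4\varepsilon/(3H)}\le e^{16/(9e)}<2.$$
Lemma 3.1(ii) now gives $\|x_i\|\le2R(H/g_i)^\gamma$, and (13) gives $\sigma_i\le2RH^\gamma\Delta_ig_i^{-1-\gamma}$. The intervals $(g_{i+1},g_i)$, $i\le n-2$, are disjoint subsets of $(0,\infty)$. Hence, for every $h>0$,
$$\sum_{i\le n-2,\ g_i\ge h}\sigma_i\le2RH^\gamma\int_0^\infty\max\{t,h\}^{-1-\gamma}\,dt\le\frac4\gamma R\Big(\frac Hh\Big)^\gamma. \tag{14}$$
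With $h=3\varepsilon/4$ this implies (5).

Now let $f\ge c\|\cdot\|$, and put
$$D:=R\Big(\frac H{cR}\Big)^{\gamma/(1+\gamma)}\ge R,\qquad h:=cD.$$
The right-hand side of (14) equals $4D/\gamma$. For $i\le n-2$ we have $c\|x_i\|\le g_i+\varepsilon\le3g_i$, so $\sigma_i\le3\Delta_i/c$ by (13). The indices $i\le n-2$ with $g_i<h$ therefore contribute at most $3h/c=3D$, and
$$\sum_{i=0}^{n-2}\sigma_i\le\frac{7D}\gamma.$$

It remains to estimate the last step. If $f(x_n)\ge\delta$, then (2) and (13) give $\sigma_{n-1}\le g_{n-1}/K_{n-1}\le\|x_{n-1}\|$. Otherwise $\|x_n\|\le\delta/c$. In both cases
$$\sigma_{n-1}\le\|x_{n-1}\|+\frac\delta c\le R+\frac{7D}\gamma+\frac\delta c,$$
and (6) follows. □

The count of steps in [8] rests on a Cauchy-Schwarz argument, [8, Lemma 2.3], which pairs step lengths with decrements of the slope. We use the same argument, but pair decrements of $f$ with decrements of the logarithm of the slope. The length of the path then drops out.

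**Proof of Theorem 1.3.** For (7) we may assume $n\ge3$. Let $1\le i\le n-2$. By (11) at the index $i-1$ and by (2),
$$f(x_{i+1})\ge g_{i-1}-K_{i-1}(\sigma_{i-1}+\sigma_i)\ge f(x_i)-\delta-K_{i-1}\sigma_i.$$
So $K_{i-1}\sigma_i\ge\Delta_i-\delta>0$. Comparing with (12), we get
$$l_i:=\ln\frac{K_{i-1}}{K_i}\ge1-\frac{K_i}{K_{i-1}}\ge\frac{\varepsilon-2\delta}{\Delta_i}. \tag{15}$$

Since $f(y)+\|q_0\|\|y-x_0\|\ge f(x_0)$ for all $y$, we have $K_0\le\|q_0\|$. By (13) and Lemma 3.1(i), $K_j\ge g_j^2/(RH)$. Thus
$$l_1+\dots+l_j\le\ln\kappa+2\ln(H/g_j),\qquad1\le j\le n-2.$$
For $\beta\in(0,1)$, with all sums taken over $1\le i\le n-2$, it follows that
$$\sum l_ig_i^\beta=\int_0^H\beta t^{\beta-1}\sum_{g_i>t}l_i\,dt\le\int_0^H\beta t^{\beta-1}\Big(\ln\kappa+2\ln\frac Ht\Big)dt=H^\beta\Big(\ln\kappa+\frac2\beta\Big).$$
Also,
$$\sum\Delta_ig_i^{-\beta}\le\int_0^Ht^{-\beta}\,dt=\frac{H^{1-\beta}}{1-\beta}.$$
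By (15) and the Cauchy-Schwarz inequality,
$$(n-2)^2(\varepsilon-2\delta)\le\Big(\sum\sqrt{l_i\Delta_i}\Big)^2\le H\Big(\frac{\ln\kappa+2}{1-\beta}+\frac2\beta\Big).$$
The minimum of the last bracket over $\beta$ is $(\sqrt{\ln\kappa+2}+\sqrt2)^2\le(\sqrt{\ln\kappa}+3)^2$. This proves (7).

For the lower bound fix $m\ge1$ and put
$$r:=\kappa^{1/m},\qquad\Delta:=\frac1{m+1},\qquad\varepsilon:=\Delta\Big(1-\frac1r\Big).$$
Define $x_0>\dots>x_{m+1}=0$ by $x_j-x_{j+1}=\Delta r^{j-m}$. Let $f$ be the even convex function with $f(0)=0$ which has slope $r^{m-j}$ on $[x_{j+1},x_j]$ and slope $\kappa$ on $[x_0,\infty)$. Then $f\ge|\cdot|$, $H=1$, $R\le1$ and $\kappa\in\partial f(x_0)$.

For $0\le j\le m$ the function $f+r^{m-j-1}|\cdot-x_j|$ attains its minimum at $x_{j+1}$, with value $f(x_j)-\Delta+\Delta/r=f(x_j)-\varepsilon$. So $x_0,\dots,x_{m+1}$ is an exact run, and
$$n^2\varepsilon=(m+1)(1-\kappa^{-1/m})\to\ln\kappa\qquad\text{as }m\to\infty.\qquad\square$$

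## 4. Proof of Theorem 1.2

Fix $1<p<\infty$, $p\ne2$, and let $\gamma=\gamma_p$. We write $t^{\langle p-1\rangle}:=|t|^{p-1}\operatorname{sign}t$.

The function $\chi(t):=(t-t^{p-1})/(1+t^p)$ is not identically zero, tends to $0$ at $0$ and at $\infty$, and satisfies $\chi(1/t)=-\chi(t)$. By (4) it attains its maximum $\sqrt\gamma>0$ at some $t_0>0$, and then $t_0^{p-2}<1$. Set
$$\lambda:=\frac{t_0^2}{1+t_0^2}\in(0,1),\qquad\theta:=\frac{p\,t_0^p}{1+t_0^p}\in(0,p),\qquad\nu:=\frac1{1-t_0^{p-2}}>1.$$
These numbers satisfy
$$\theta<\nu, \tag{16}$$
$$\frac{\nu-1}{p-\theta}(1-\lambda)^{p-1}=\frac\nu\theta\lambda^{p-1}, \tag{17}$$
$$\lambda-\frac\theta p=\gamma(\nu-\lambda). \tag{18}$$
Indeed, $\chi'(t_0)=0$ reads $\theta=\nu\big(1-(p-1)t_0^{p-2}\big)$, which gives (16). Identity (17) follows from
$$\frac{\nu-1}\nu=t_0^{p-2},\qquad\frac\theta{p-\theta}=t_0^p,\qquad\frac\lambda{1-\lambda}=t_0^2,$$
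and (18) follows from
$$\lambda-\frac\theta p=\frac{t_0^2(1-t_0^{p-2})}{(1+t_0^2)(1+t_0^p)},\qquad\nu-\lambda=\frac{1+t_0^p}{(1+t_0^2)(1-t_0^{p-2})}.$$

We work in the space
$$X:=L_p\big((0,\infty),\mu\big),\qquad d\mu=\omega^{-\theta-1}d\omega,$$
which is linearly isometric to $L_p(0,1)$. Its dual is $L_{p/(p-1)}(\mu)$. Since $0<\theta<p$, the functions
$$e_r(\omega):=\min\{\omega/r,\,1\},\qquad r>0,$$
belong to $X$. The iterates will be multiples of these functions, and $f(e_r)$ will equal $r^{-\nu}$ for $r\ge1$. Accordingly, we look for subgradients in the closed convex set
$$Q:=\{q\in X^*:\ \langle q,e_r\rangle\le r^{-\nu}\ \text{ for all }r>0\}.$$

A step from $e_1$ will end at a point $ae_b$ with $1<a<b$. The first lemma selects $a$.

**Lemma 4.1.** *For each $b>1$ the equation*
$$(\nu-1)\int_0^1\big(\min\{bt,1\}-at\big)^{\langle p-1\rangle}t^{-\theta}\,dt=\frac\nu\theta(a-1)^{p-1} \tag{19}$$
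*has a unique solution $a=a(b)\in(1,b)$. The function $a(\cdot)$ is continuous and increasing, and*
$$a(b)=1+\lambda(b-1)+O\big((b-1)^2\big)\qquad\text{as }b\downarrow1. \tag{20}$$

**Proof.** The integral converges because $\theta<p$. The left-hand side minus the right-hand side is continuous in $(a,b)$, strictly decreasing in $a$ and increasing in $b$. It is positive for $a=1$ and negative for $a=b$. This proves all assertions but (20).

Write $b=1+h$ and $a=1+\zeta h$ with $0<\zeta<1$. The function $(\min\{bt,1\}-at)/h$ equals $(1-\zeta)t$ on $(0,1/b]$ and has modulus at most $1$ on $[1/b,1]$. Dividing (19) by $h^{p-1}$, we obtain
$$\frac{\nu-1}{p-\theta}(1-\zeta)^{p-1}-\frac\nu\theta\zeta^{p-1}=O(h).$$
The left-hand side is a strictly decreasing continuous function of $\zeta\in[0,1]$. By (17) it vanishes at $\lambda$, and its derivative there is negative. Hence $\zeta=\lambda+O(h)$. □

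For $b>1$, with $a=a(b)$, define
$$w_b:=e_1-ae_b,\qquad q_b:=\theta(\nu-1)\,b^{\theta-\nu}\Big(\frac{w_b}{a-1}\Big)^{\langle p-1\rangle},\qquad d(b):=1-\langle q_b,e_1\rangle.$$
The function $w_b$ is linear and positive on $(0,1]$, strictly decreasing on $[1,b]$, and equal to $-(a-1)$ on $[b,\infty)$. Hence
$$q_b\ge-\theta(\nu-1)b^{\theta-\nu},\quad\text{with equality on }[b,\infty). \tag{21}$$
By the case of equality in Hölder's inequality,
$$\langle q_b,w_b\rangle=\|q_b\|\,\|w_b\|. \tag{22}$$

**Lemma 4.2.**

(i) *$q_b\in Q$ and $\langle q_b,e_b\rangle=b^{-\nu}$ for all $b>1$.*

(ii) *The map $b\mapsto q_b$ extends to a norm continuous map on $[1,\infty)$, assertion (i) also holds for $b=1$, and $\|q_b\|\to0$ as $b\to\infty$. Moreover, $\|w_b\|\asymp b-1$ as $b\downarrow1$.*

(iii) *The function $d$ is continuous and positive on $(1,\infty)$, $d(b)\asymp(b-1)^2$ as $b\downarrow1$, and $d(b)\to1$ as $b\to\infty$.*

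**Proof.** (i) Consider
$$\psi(r):=r\big(r^{-\nu}-\langle q_b,e_r\rangle\big)=r^{1-\nu}-\int_0^\infty q_b(\omega)\min\{\omega,r\}\,d\mu.$$
The substitution $\omega=bt$ and (19) give $\int_0^bq_b(\omega)\,\omega\,d\mu=\nu b^{1-\nu}$. By (21), $b\int_b^\infty q_b\,d\mu=-(\nu-1)b^{1-\nu}$. Therefore $\psi(b)=0$. Again by (21),
$$\psi'(r)=-(\nu-1)r^{-\nu}-\int_r^\infty q_b\,d\mu\le(\nu-1)\,r^{-\theta}\big(b^{\theta-\nu}-r^{\theta-\nu}\big),$$
with equality for $r\ge b$. In view of (16), $\psi'<0$ on $(0,b)$, $\psi'(b)=0$, and $\psi'>0$ on $(b,\infty)$. So $\psi(r)>0$ for $r\ne b$, which proves (i).

(ii) We have $|w_b|\le(b-1)e_1$. By (20), as $b\downarrow1$ the quotient $w_b/(b-1)$ converges to $(1-\lambda)\omega$ on $(0,1)$ and to $-\lambda$ on $(1,\infty)$. Dominated convergence now gives the continuity, the extension to $b=1$, and $\|w_b\|\asymp b-1$. Assertion (i) passes to the limit.

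By (22) and (i), $\|q_b\|\|w_b\|\le\langle q_b,e_1\rangle$, so $\|w_b\|\le\|e_1\|$. Since $a(\cdot)$ is increasing, for $b\ge2$ we get
$$\|q_b\|\le\theta(\nu-1)\,b^{\theta-\nu}\Big(\frac{\|e_1\|}{a(2)-1}\Big)^{p-1}.$$
This tends to $0$ by (16).

(iii) Continuity and the limit at infinity follow from (ii), and $d(b)=\psi(1)>0$. Further,
$$\psi''(r)=\nu(\nu-1)r^{-\nu-1}+q_b(r)\,r^{-\theta-1}.$$
Let $b\downarrow1$. On $[1,b]$ the function $\psi''$ stays bounded above, because $|w_b|\le b-1\asymp a-1$. By (21) it is at least $(\nu-1)(\nu-\theta)-o(1)$ there. As $\psi(b)=\psi'(b)=0$, Taylor's formula gives $\psi(1)\asymp(b-1)^2$. □

We can now define the function. Let $\Lambda:=\sup_{b\ge1}\|q_b\|$, which is finite by Lemma 4.2(ii), and put
$$f(x):=\max\Big\{N(x),\ \sup_{q\in Q,\ \|q\|\le\Lambda}\langle q,x\rangle\Big\}, \tag{23}$$
where
$$N(x):=\sup_{j\in\mathbb N}\ \frac{j^{-\nu}}{\|e_1\|}\ \min_{t\in\mathbb R}\big\|(x-te_j)\mathbf 1_{(0,j)}\big\|.$$
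Clearly $f$ is nonnegative, sublinear and Lipschitz. The seminorm $N$ serves only to make the minimizer unique. If $N(x)=0$, then $x$ is a multiple of $\omega$ on $(0,\infty)$, and so $x=0$ because $\theta<p$.

The dilation $(T_rx)(\omega):=x(\omega/r)$ satisfies $T_re_b=e_{rb}$ and $\|T_rx\|=r^{-\theta/p}\|x\|$. Hence, for $r,b\ge1$, the functional
$$q_{b,r}:=r^{-\nu}\,q_b\circ T_r^{-1}$$
belongs to $Q$ and has norm $r^{\theta/p-\nu}\|q_b\|\le\Lambda$. In particular, $f(e_r)\ge\langle q_{1,r},e_r\rangle=r^{-\nu}$ for $r\ge1$.

On the other hand, $N(e_r)\le r^{-\nu}$ for $r\ge1$: the terms with $j\le r$ vanish, and the others are at most $j^{-\nu}$. By the definition of $Q$ we conclude that
$$f(\alpha e_r)=\alpha r^{-\nu},\qquad\|\alpha e_r\|=\alpha r^{-\theta/p}\|e_1\| \tag{24}$$
on the set $\mathcal C:=\{\alpha e_r:\alpha>0,\ r\ge1\}$.

**Lemma 4.3.** *Let $x=\alpha e_r\in\mathcal C$ and $b>1$. Put $K(b):=\|q_{b,r}\|$ and $x^b:=\alpha\,a(b)\,e_{rb}\in\mathcal C$. Then*
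$$\min_{y\in X}\{f(y)+K(b)\|y-x\|\}=\big(1-d(b)\big)f(x),$$
*and $x^b$ is the only minimizer.*

**Proof.** Let $q:=q_{b,r}$. For every $y\in X$,
$$f(y)+K(b)\|y-x\|\ge\langle q,y\rangle+\langle q,x-y\rangle=\big(1-d(b)\big)f(x). \tag{25}$$
By Lemma 4.2(i) and (24), $\langle q,x^b\rangle=f(x^b)$. Since $x-x^b=\alpha T_rw_b$, (22) gives $\langle q,x-x^b\rangle=K(b)\|x-x^b\|$. So (25) is an equality for $y=x^b$.

Let $y$ be any minimizer. Then $\langle q,x-y\rangle=\|q\|\|x-y\|$, and by strict convexity of $X$ the vector $x-y$ is a nonnegative multiple of $x-x^b$.

The largest half-line on which $x-x^b$ is constant is $[rb,\infty)$. So these vectors are not proportional for different $b$, and the previous paragraph shows that $K(\cdot)$ is injective. Being continuous, it is strictly monotone. Adding the minimality inequalities for $y$ and for $x^{b'}$, we get
$$\big(K(b)-K(b')\big)\big(\|x-y\|-\|x-x^{b'}\|\big)\le0.$$
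Letting $b'\to b$ from each side gives $\|x-y\|=\|x-x^b\|$. Hence $y=x^b$. □

By Lemma 4.2(iii), $d$ takes every value in $(0,1)$. So if $x\in\mathcal C$ and $f(x)>\varepsilon$, there is exactly one exact step from $x$. It leads to $x^b$, where
$$d(b)=\varepsilon/f(x). \tag{26}$$
Thus for $\varepsilon<1$ the exact run from $x_0:=e_1$ is unique and stays in $\mathcal C$.

By (24), the effect of a step is described by
$$F(b):=\ln\frac{f(x)}{f(x^b)}=\nu\ln b-\ln a(b),\qquad G(b):=\ln\frac{\|x^b\|}{\|x\|}=\ln a(b)-\frac\theta p\ln b.$$
From (20) and (18) we obtain, as $b\downarrow1$,
$$F(b)=(\nu-\lambda)(b-1)+O\big((b-1)^2\big),\qquad G(b)-\gamma F(b)=O\big((b-1)^2\big). \tag{27}$$
The quantity $G-\gamma F$ is the increment of $\ln(\|x\|f(x)^\gamma)$. We show that the sum of these increments is bounded independently of $\varepsilon$ until $f$ has dropped to the order of $\varepsilon$.

By Lemma 4.2(iii), $d(b)\to0$ forces $b\to1$. Together with (27) this gives $\eta\in(0,1/2)$ and $C>0$ such that $d(b)\le\eta$ implies
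$$\frac{\sqrt{d(b)}}C\le1-e^{-F(b)}\le\frac12,\qquad|G(b)-\gamma F(b)|\le C\,d(b). \tag{28}$$

Let $\varepsilon<\eta$ and write $f_i:=f(x_i)$, so that $f_0=1$. Let $m\ge1$ be the first index with $f_m<\varepsilon/\eta$. For $i<m$, (26) and (28) give
$$f_{i+1}\ge\frac{f_i}2,\qquad\sqrt{f_i}-\sqrt{f_{i+1}}\ge\frac{f_i-f_{i+1}}{2\sqrt{f_i}}\ge\frac{\sqrt\varepsilon}{2C}. \tag{29}$$
Summing the second inequality from $i$ to $m-1$, we get $\varepsilon/f_i\le4C^2/(m-i)^2$. Hence $\sum_{i<m}\varepsilon/f_i\le8C^2$. By (26) and (28) there are $A_1,A_2>0$, independent of $\varepsilon$, such that
$$A_1\le\|x_i\|\,f_i^\gamma\le A_2,\qquad0\le i\le m. \tag{30}$$
Now $f_m\ge\varepsilon/(2\eta)>\varepsilon$, so $m<n$, while $\|x_m\|\ge A_1(\eta/\varepsilon)^\gamma$. This proves (i).

For (ii), put $\tilde f:=\max\{f,c\|\cdot\|\}$ and $h:=(A_2c)^{1/(1+\gamma)}$. Choose $c_0<\eta$ so small that $2h<1$ and $c\le2\eta h$ for all $c\le c_0$. Let $\varepsilon\le c\le c_0$. In the run for $f$, let $j$ be the first index with $f_j<2h$. Since $f_m<\varepsilon/\eta\le2h$, we have $1\le j\le m$, and $f_j\ge h$ by (29). By (30),
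$$c\|x_i\|\le h^{1+\gamma}f_i^{-\gamma}\le f_i,\qquad0\le i\le j.$$
Thus $\tilde f\ge f$, with equality at $x_0,\dots,x_j$. For $i<j$, the functions $\tilde f+K_i\|\cdot-x_i\|$ and $f+K_i\|\cdot-x_i\|$ therefore have the same minimal value and the same unique minimizer. So every exact run for $\tilde f$ from $x_0$ begins with $x_0,\dots,x_j$. Finally,
$$\|x_j\|\ge A_1(2h)^{-\gamma}=2^{-\gamma}A_1(A_2c)^{-\gamma/(1+\gamma)},$$
which completes the proof of Theorem 1.2. □

For $\delta>0$ the same lower bounds are attained by runs in $\ell_p$, with a function that depends on the parameters. Let $E$ be the linear span of one of the above runs, say for $f$. Approximation by simple functions gives a linear map $U:E\to\ell_p$ with $\|x\|\le\|Ux\|\le(1+\delta)\|x\|$. Consider the function equal to $f\circ U^{-1}$ on $UE$ and to $+\infty$ elsewhere. At $Ux_i$ the solution of (1) for this function is at most $K_i$. Since $K_i\|x_{i+1}-x_i\|\le f(x_0)=1$, the points $Ux_i$ satisfy (2) and form a run.

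We do not claim that $s(X)^2/4$ is the best exponent in every Banach space.

## 5. Proof of Theorem 1.4

The iterates (8) are well defined because $L_p$ is reflexive and strictly convex. Write $f_k:=f(z_k)$. This sequence is nonincreasing, so for the upper bound we may assume that all $f_k$ are positive.

Let $\sigma:=\|z_k-z_{k+1}\|$. The optimality condition for (8) gives $q\in\partial f(z_{k+1})$ with $\|q\|=\sigma$ and $\langle q,z_k-z_{k+1}\rangle=\sigma^2$. The subgradient inequality at $z_k$ and at $0$ yields
$$f_k\ge f_{k+1}+\sigma^2,\qquad\langle q,z_{k+1}\rangle\ge f_{k+1}. \tag{31}$$
In particular, $\sigma>0$. Lemma 2.3 with $u=q/\sigma$, $\rho=0$ and $\xi=\sigma+f_{k+1}/\sigma$ gives
$$\frac{\|z_{k+1}\|}{\|z_k\|}\le\Big(1+\frac{\sigma^2}{f_{k+1}}\Big)^\gamma\le\Big(\frac{f_k}{f_{k+1}}\Big)^\gamma.$$
So $\|z_k\|f_k^\gamma\le M:=\|z_0\|f_0^\gamma$ for all $k$. With $\beta:=1+2\gamma$, (31) implies
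$$f_k-f_{k+1}\ge\sigma^2\ge\frac{f_{k+1}^2}{\|z_{k+1}\|^2}\ge\frac{f_{k+1}^{\beta+1}}{M^2}.$$
If $f_{k+1}\ge f_k/2$, then
$$f_{k+1}^{-\beta}-f_k^{-\beta}\ge\beta f_k^{-\beta-1}(f_k-f_{k+1})\ge2^{-\beta-1}M^{-2}.$$
Otherwise $f_{k+1}^{-\beta}-f_k^{-\beta}\ge f_0^{-\beta}$. Hence $f_k^{-\beta}$ grows at least linearly, which is the upper bound.

Now let $f$ be the function (23), and let $x=\alpha e_r\in\mathcal C$. Recall that $\frac12t^2\ge Kt-\frac12K^2$, with equality for $t=K$. By Lemma 4.3, the point $x^b$ therefore minimizes $f+\frac12\|\cdot-x\|^2$ whenever $\|x-x^b\|=K(b)$. By (24) this condition reads
$$\frac{\|q_b\|}{\|w_b\|}=P(x),\qquad\text{where }P(x):=\frac{\|x\|^2}{\|e_1\|^2f(x)}=\alpha r^{\nu-2\theta/p}. \tag{32}$$
By Lemma 4.2(ii), the left-hand side is continuous in $b$ and is of order $1/(b-1)$ as $b\downarrow1$. So for $P(x)\ge P_0$, with $P_0$ large enough, (32) has a solution with $b-1\asymp1/P(x)$. Increasing $P_0$ if necessary, we get from (27) that
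$$\ln\frac{P(x^b)}{P(x)}=F(b)+2G(b)\asymp\frac1{P(x)},\qquad\text{and so}\qquad P(x^b)-P(x)\asymp1.$$

Take $z_0:=P_0e_1$. By induction, all $z_k$ lie in $\mathcal C$, and $z_{k+1}=(z_k)^{b_k}$ with
$$P(z_k)\asymp k+1,\qquad b_k-1\asymp\frac1{k+1}.$$
Hence $\sum_k(b_k-1)^2<\infty$, and (27) gives $\|z_k\|f_k^\gamma\asymp1$. Therefore
$$k+1\asymp\frac{\|z_k\|^2}{f_k}\asymp f_k^{-1-2\gamma},$$
and both asymptotic relations follow. □
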